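# A Sharp Computational Threshold for Deterministic Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yonel and Yazici analyze Wirtinger Flow under a uniform concentration bound, or a restricted isometry property over rank-1 positive semi-definite matrices, with constant $\delta\le 0.184$. We determine how far this constant can be raised by any efficient method that tolerates noise. Given a positive upper bound on the optimal least-squares loss, a vector meeting it up to a constant factor can be found in polynomial time if the concentration constant is below $1/2$, or the isometry constant is below $2/5$. For every larger constant the task is NP-hard, even with a polynomial factor. The isometry property is the case $p=4$ of the condition $\|z\|\le\|Az\|_p\le\kappa\|z\|$ on $\mathbb C^N$. For every rational $p\ge1$, $p\ne2$, we find the distortion $\kappa_p$ at which fitting noisy amplitudes passes from polynomial time to NP-hard. For $p=1$, where $O(N)$ measurements suffice, $\kappa_1=\pi/\sqrt8$. PhaseLift can fail below this value. We reach it with a number of convex programs that depends only on $p$ and $\kappa$, followed by a non-convex iteration with a dimension-free rate. The hard instances have polynomially many measurements and inverse-polynomial noise.

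## I. Introduction

### A. Phase Retrieval

Let $A\in\mathbb C^{M\times N}$, $N\ge2$, have rows $a_m^H$. Phase retrieval asks for $x\in\mathbb C^N$ given the intensities $y\approx|Ax|^2$ or the amplitudes $b\approx|Ax|$. The error is measured by $\mathrm{dist}(z,x)=\min_\phi\|z-e^{i\phi}x\|$. Wirtinger Flow (WF) [2] applies gradient descent to
$$f(z)=\frac1{2M}\sum_{m=1}^M\big(y_m-|a_m^Hz|^2\big)^2 .$$

A method may fail because the data do not determine $x$, or because no vector that explains the data can be found efficiently. The following tasks isolate the second reason.

**Definition I.1** (*Fitting with factor $C$*). All inputs are rational.

- *Least-squares fitting.* Given $A$, $y$ and $\tau>0$ such that $\min f\le\tau$, find $z$ with $f(z)\le C\tau$.
- *Amplitude fitting.* Given $A$, $b\ge0$ and $\sigma>0$ such that $\||Ax|-b\|_\infty\le\sigma$ for some $x$, find $z$ with $\||Az|-b\|_\infty\le C\sigma$.

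Any consistent vector is an acceptable answer, so ambiguity of the signal is not by itself an obstacle.

### B. Deterministic Conditions

Let $\mathcal A(Z)=(a_m^HZa_m)_{m\le M}$ be the lifted forward model. The theory of Yonel and Yazici [1] uses two hypotheses.

**Condition I.1** (*Concentration*). For all $z\in\mathbb C^N$,
$$\big\|\tfrac1M\mathcal A^H\mathcal A(zz^H)-zz^H-\|z\|^2I\big\|\le\delta\|z\|^2 .$$

**Condition I.2** (*Rank-1 PSD restricted isometry*). For all $z\in\mathbb C^N$,
$$(2-\delta)\|z\|^4\le\tfrac1M\|Az\|_4^4\le(2+\delta)\|z\|^4 .$$

The first implies the second, and [1] derives convergence of WF for $\delta\le0.184$. An attractive feature of both is that they involve one signal at a time and never compare the measurements of two signals. We study the following family of conditions with this feature.

**Condition I.3** (*$\ell_p$ isometry*). For all $z\in\mathbb C^N$,
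$$\|z\|\le\|Az\|_p\le\kappa\|z\| .$$

After rescaling, Condition I.2 is the case $p=4$ with $\kappa^4=(2+\delta)/(2-\delta)$. The case $p=1$ is its counterpart for amplitudes. An extension to amplitude-based losses is proposed as future work in [1].

The exponent decides the sample size. For $p<2$ and any fixed $\kappa>1$, scaled complex Gaussian matrices satisfy Condition I.3 with high probability when $M=O(N)$ [4]. For $p>2$, every matrix that satisfies it has $M=\Omega(N^{p/2})$ rows [4], [5]. In particular, Conditions I.1 and I.2 cannot hold with $M=O(N\log N)$, contrary to the appendix of [1]. For Gaussian rows this is already seen at $z=a_1$, as noted in [6].

### C. Related Work and Our Contributions

Define
$$\mu=\frac{\Gamma(1+p)}{\Gamma(1+p/2)^2},\qquad \kappa_p=\max\Big\{\frac{\mu^{1/p}}{\sqrt2},\frac{\sqrt2}{\mu^{1/p}}\Big\}.\tag{1}$$
Thus $\kappa_4^4=3/2$ and $\kappa_1=\pi/\sqrt8=1.1107\ldots$ Our main result, Theorem IV.1, is the following dichotomy. In each row the parameters are fixed constants.

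| Hypothesis | Fitting task | Polynomial time | NP-hard for every factor $M^c$ |
|---|---|---|---|
| Condition I.1 | least squares | $\delta<1/2$, factor $O(1)$ | $\delta>1/2$ |
| Condition I.2 | least squares | $\delta<2/5$, factor $O(1)$ | $\delta>2/5$ |
| Condition I.3, $p\ne2$ | amplitude | $\kappa<\kappa_p$, factor $O(M)$ | $\kappa>\kappa_p$ |

Below the thresholds, our algorithms also recover every signal from noiseless data to any accuracy. They are different from WF, and we make no claim about how far WF itself can go.

Other deterministic guarantees, such as those of McRae [6] and Duchi and Ruan [7], assume a lower bound on the difference between the measurements of two signals. Sharp isometry constants are known for particular methods, for example for the absence of spurious local minima in matrix sensing [8]. Such results do not exclude other algorithms. Freeman, Oikhberg, Pineau and Taylor [9] study which subspaces of $L_p$ do stable phase retrieval, a question of stability and not of computation. The case $p=1$ of Condition I.3 has been used for phase-only measurements [10].

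Phase retrieval is known to be NP-hard for certain families with few measurements [11], [12], and a computational transition in the number of samples was recently found for phaseless polynomial interpolation [13]. Those results impose no isometry condition. To our knowledge, no transition between polynomial time and NP-hardness had been located in terms of an isometry constant for this problem.

For $p>2$ our algorithm is PhaseLift [3], with a short analysis. The two main steps are the following.

1. For $p<2$ we show that a large feasible matrix with a small second eigenvalue has its leading component near the truth. A search of bounded depth finds such a matrix.
2. We encode an NP-complete problem in a small imaginary perturbation of a real matrix whose distortion is nearly $\kappa_p$.

Several tools are borrowed. The constraint $|Az|\le b$ comes from PhaseMax [14], [15], and maximizing the norm under it from PhaseLamp [16]. The reduction to orthogonal pairs follows [9], the subgradient analysis follows [17], and the convexity of circular means is as in [18]. Gaussian rounding [19] and guessing within leading eigenspaces (compare [20]) are familiar from approximation algorithms.

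### D. Notation and Organization of the Paper

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\lambda_2$ for the second largest eigenvalue. Moduli, powers, positive parts and inequalities of vectors are entrywise. The exponent $p\ge1$ is a fixed rational number. When $\kappa<\kappa_p$ we put
$$q=\kappa/\kappa_p,\qquad\gamma=1-q .$$

Section II examines Condition I.3 in the lifted domain. Section III gives the algorithms, and Section IV gives the hardness construction and the dichotomy. Proofs are in Section V and the Appendix. Section VI concludes.

## II. The Isometry Condition in the Lifted Domain

Let $\omega$ be uniform on the unit circle, and define
$$\Theta(s,t)=(\mathbb E|s+\omega t|^p)^{1/p},\qquad \psi(X)=\Theta(1,\sqrt X)^p .$$
The function $\Theta$ is a norm on $\mathbb R^2$. It is symmetric and nondecreasing in $s,t\ge0$, with $\Theta(0,1)=1$ and $\Theta(1,1)=\mu^{1/p}$. Comparing $L_p$ with $L_2$ shows that
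$$\mu^{1/p}=\sqrt2\,\kappa_p\quad(p>2),\qquad \mu^{1/p}=\sqrt2/\kappa_p\quad(p<2).$$
For $1\le p<2$ we have $\kappa_p\le\kappa_1$.

Let $u\perp v$. Averaging the $p$th power of Condition I.3 over $z=u+\omega v$ gives
$$\sqrt{\|u\|^2+\|v\|^2}\le\big\|\Theta(|Au|,|Av|)\big\|_p .\tag{2}$$
Every lifted difference $xx^H-zz^H$ equals $uu^H-vv^H$ for some $u\perp v$, so (2) turns a condition on single signals into information about pairs. We return to the signal domain through
$$\mathrm{dist}(z,x)\,\|x\|\le\|zz^H-xx^H\|_* .\tag{3}$$
Indeed, when $x^Hz\ge0$ the right side equals $\|z-x\|\,\|z+x\|$.

For $p>2$, the same averaging shows that $xx^H$ is the feasible matrix of least trace. For $p=1$ the trace is not enough.

**Proposition II.1.** *There is a matrix with three columns that satisfies Condition I.3 with $p=1$ and $\kappa=1.11<\kappa_1$, and for which*
$$\mathcal A\big(\mathrm{diag}(1,0,0)\big)=\mathcal A\big(\mathrm{diag}(0,\tfrac12,\tfrac12)\big).$$

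*Proof.* See Section V-A.

The two matrices have equal traces. Hence no version of PhaseLift that minimizes, maximizes or prescribes the trace can tell them apart.

## III. Main Results

We begin with $p>2$, which includes the setting of [1].

**Lemma III.1.** *Suppose $\|y-\mathcal A(xx^H)\|_{p/2}\le\nu$, and let $Z\succeq0$ satisfy*
$$\|y-\mathcal A(Z)\|_{p/2}\le2\nu,\qquad \mathrm{tr}\,Z\le\|x\|^2+\nu .\tag{4}$$

*(a) Under Condition I.3 with $p>2$ and $\kappa<\kappa_p$, we have $\|Z-xx^H\|_*\le9\nu/\gamma^2$.*

*(b) If $p=4$ and $M^{1/4}A$ satisfies Condition I.1 with $\delta<1/2$, then $\|Z-xx^H\|_*\le14\nu/(1-2\delta)$.*

*Proof.* See Section V-B.

A matrix satisfying (4) is obtained by minimizing the trace to accuracy $\nu$. No lower bound on the signal-to-noise ratio is needed.

**For the rest of this section, assume Condition I.3 with $1\le p<2$ and $\kappa<\kappa_p$.** The next lemma shows that $x$ is the longest vector whose amplitudes do not exceed $|Ax|$.

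**Lemma III.2.** *For all $x,z\in\mathbb C^N$,*
$$2\big\|(|Az|-|Ax|)_+\big\|_p-\|z\|+\|x\|\ge\gamma\,\mathrm{dist}(z,x).$$

*Proof.* See Section V-C.

Finding the longest vector is a non-convex problem. A point of its relaxation may combine a wrong rank-1 part with a remainder spread over many directions. We test the first with (2) and the second with a Gaussian vector. The following inequality shows that no combination passes both tests.

**Lemma III.3.** *Let $\mathsf u,\mathsf v,\mathsf s\in[0,\infty)^M$ satisfy $\mathsf v^2+\mathsf s^2\le\mathsf u^2$, and let $0\le t<1$. Suppose that $t=0$ or $\|\Theta(t\mathsf u,\mathsf v)\|_p>t\mu^{1/p}\|\mathsf u\|_p$. Then*
$$\Gamma(1+p/2)^{1/p}\,\|\mathsf s\|_p\le\sqrt{1-t^2}\;\|\mathsf u\|_p/\kappa_p .$$

*Proof.* See Section V-D.

**Lemma III.4.** *Let $\eta>0$, and let $e\ge0$ satisfy $\|e\|_p\le2\sqrt\eta$. Suppose $Z\succeq0$ and*
$$\mathcal A(Z)\le|Ax|^2+e^2,\qquad\mathrm{tr}\,Z\ge\|x\|^2-\eta,\qquad\lambda_2(Z)\le\eta .$$
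*Then the leading rank-1 component $zz^H$ of $Z$ satisfies $\|zz^H-xx^H\|_*\le18\eta/\gamma^2$.*

*Proof.* See Section V-E.

Our algorithm takes an upper envelope of the amplitudes, with a known error bound $\nu$ and scaled to unit norm:
$$b\ge|Ax|,\qquad\|b-|Ax|\|_p\le\nu,\qquad\|b\|_p=1 .\tag{5}$$
Data with a known entrywise error bound become an envelope when that bound is added to them. Define
$$R(z)=\|(|Az|-b)_+\|_p,\qquad F(z)=2R(z)-\|z\| .$$
For $p=1$ and up to an additive constant, $F$ is the amplitude loss $\||Az|-b\|_1$ plus the isometry defect $\|Az\|_1-\|z\|$.

**Initialization.** Put $\eta=10^{-3}\gamma^4$ and $\bar b=b+\eta/(2M)$. For each $\ell\in\eta\mathbb Z\cap[0,1]$, grow a tree of convex sets of depth $\lceil20/\eta^2\rceil$ from the root
$$\{Z\succeq0:\ \mathcal A(Z)\le\bar b^2,\ \ell\le\mathrm{tr}\,Z\le2\}.$$
At a node $S$, do the following.

1. Find $Z\in S$ with $\|Z\|_F^2$ within $\eta^2/32$ of its minimum over $S$. Abandon the node if the solver fails.
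2. Record a candidate $z$, where $zz^H$ is the leading rank-1 component of $Z$.
3. Take a $\sqrt\eta/2$-net, of size $O(\eta^{-2})$, of the unit sphere in the span of the two leading eigenvectors of $Z$. For each $w$ in the net, create the child $\{Z'\in S:w^HZ'w\le\eta/2\}$.

Let $z_0$ be the candidate with the least value of $F$.

**Refinement.** With $g_k\in\partial R(z_k)$, iterate
$$z_{k+1}=z_k-\frac{\gamma\rho_k}{32}\Big(2g_k-\frac{z_k}{\|z_k\|}\Big),\qquad\rho_k=\frac\gamma3\Big(1-\frac{\gamma^2}{128}\Big)^{k/2}.\tag{6}$$

**Theorem III.1.** *Assume Condition I.3 with $1\le p<2$ and $\kappa<\kappa_p$. Let $x$ and $b$ satisfy (5) with $\nu\le\eta/2$. Then*
$$\mathrm{dist}(z_k,x)\le\rho_k$$
*for every $k$ up to and including the first with $\rho_k<16\nu/\gamma$, and for all $k$ if $\nu=0$. The initialization uses $\exp(O(\gamma^{-8}\log(1/\gamma)))$ convex programs of polynomial size. Each step of (6) costs $O(MN)$ operations.*

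*Proof.* See Section V-F.

We make two observations.

- The number of convex programs does not depend on $M$ or $N$, but it is far too large for practice. The initialization serves to settle the complexity of the problem.
- The theorem applies to explicit matrices. If a real matrix $G$ embeds $\mathbb R^{2N}$ into $\ell_1$ with distortion $\kappa$, then so does $z\mapsto G(z,iz)$ for $\mathbb C^N$. To see this, average $\|G\,\mathrm{Re}(\omega(z,iz))\|_1$ over $\omega$. Indyk's embeddings [21] therefore give explicit examples with $M=N^{1+o(1)}$.

## IV. Hardness Beyond the Threshold

The reduction starts from real matrices that lie almost at the threshold.

**Lemma IV.1.** *Fix $p\ge1$ and $0<\zeta<1$. There are constants $L$ and $c_0>0$, and an algorithm that runs in time polynomial in $N$ and outputs $G\in\mathbb Q^{M\times N}$ with the following properties. Its entries have moduli in $[1/L,L]$, and $G^TG=MI$. For all $z\in\mathbb C^N$,*
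$$c_0\|z\|\le M^{-1/p}\|Gz\|_p\le c_0(\kappa_p+\zeta)\|z\|.\tag{7}$$
*For some $|\chi|\le\zeta$ and all $H\in\mathbb C^{N\times N}$, its rows $g_m^T$ satisfy*
$$\frac1M\sum_m(g_m^THg_m)\,g_mg_m^T=(\mathrm{tr}\,H)I+H+H^T+\chi\,\mathrm{diag}(H).\tag{8}$$

*Proof.* See the Appendix.

We reduce from two-colouring of 3-uniform hypergraphs, which is NP-complete [22]. An instance is a family of triples in $\{1,\dots,n\}$. A colouring $s\in\{\pm1\}^n$ is proper exactly when $s_js_k+s_ks_l+s_js_l=-1$ for every triple $\{j,k,l\}$.

Let $\mathcal K$ be the space of real symmetric $n\times n$ matrices $V$ with $V_{jk}+V_{kl}+V_{jl}=0$ for every triple. Let $W$ have all entries equal to $-1/3$. Then $s$ is proper exactly when $ss^T-W\in\mathcal K$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{n\times n}$ onto $\mathcal K$, extended complex-linearly. It is rational and computable in polynomial time.

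Take $N=1+n+n^2$, and write $z=(z_0,z',z'')\in\mathbb C\times\mathbb C^n\times\mathbb C^{n\times n}$. Let $g_{m0}\in\mathbb R$ and $h_m\in\mathbb R^n$ be the first two blocks of $g_m$. For small $\beta,\epsilon>0$, define
$$A=G+i\beta B,\qquad(Bz)_m=\frac{h_m^T\Pi(z'')h_m}{2g_{m0}},\qquad b_m=|g_{m0}|+\frac{\epsilon^2h_m^TWh_m}{2|g_{m0}|}.\tag{9}$$

Near the vector $(1,0,0)$, the real matrix $G$ sees imaginary displacements only to second order. The perturbation lets $\mathrm{Im}\,z''$ act to first order, and it can cancel exactly the second-order terms that lie in $\mathcal K$. What remains are the colouring equations for $\mathrm{Im}\,z'$.

**Lemma IV.2.** *Let $\beta$ be the reciprocal of a sufficiently large polynomial in $n$. There is a polynomial $Q=Q(n)$ such that, for all $0<\epsilon\le1/Q$, the entries of $b$ lie in $[1/(2L),2L]$ and*
$$\min_z\big\||Az|^2-b^2\big\|_\infty\ \begin{cases}\le Q\epsilon^3&\text{if a proper colouring exists,}\\ \ge\epsilon^2/Q&\text{otherwise.}\end{cases}$$

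*Proof.* See Section V-G.

Together with Section III, this gives the dichotomy.

**Theorem IV.1.** *Fix the parameters $\delta$, $p$ and $\kappa$, and any $c>0$.*

1. *On matrices satisfying Condition I.1, least-squares fitting with factor $O(1)$ takes polynomial time if $\delta<1/2$. With factor $M^c$ it is NP-hard if $\delta>1/2$.*
2. *The same holds for Condition I.2 with $2/5$ in place of $1/2$.*
3. *Let $p\ge1$ be rational and $p\neq2$. On matrices satisfying Condition I.3, amplitude fitting with factor $O(M)$ takes polynomial time if $\kappa<\kappa_p$. With factor $M^c$ it is NP-hard if $\kappa>\kappa_p$.*

*The reductions are deterministic.*

*Proof.* See Section V-H.

*Remark.* Corollary III.1 of [1] states that Conditions I.1 and I.2 are equivalent with the same $\delta$. Only one implication holds, which is why the two thresholds differ. By (8), the matrix $(4/5)^{1/4}G$ satisfies Condition I.2 with $\delta=2/5+\zeta$. For a unit vector $z$ with $z^Tz=0$, the quadratic form of the matrix in Condition I.1 is at least $3/5-\zeta$ at $\bar z$.

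## V. Proofs

### A. Proof of Proposition II.1

Consider the random row $(1,\sqrt2\,\vartheta^T)$, where $\vartheta$ is uniform on the unit sphere of $\mathbb C^2$. It gives the value $1$ on both matrices. On a unit vector $z=(z_1,z')$, its expected amplitude is $\mathbb E\big||z_1|+\sqrt2\|z'\|D\big|$, where $D$ is uniform on the unit disc. This is at most $1$ by Cauchy–Schwarz.

For a lower bound, put $\varphi(t)=\mathbb E|t+D|=\int_0^1\Theta(t,\sqrt X)\,dX$. We claim that
$$\varphi(t)^2\ge0.815\,(t^2+\tfrac12).$$
By the series (10) below, $\psi(X)\ge1+X/4+X^2/64$ on $[0,1]$. For $t\ge1$ this gives $\varphi(t)\ge t+1/(8t)$, so $\varphi(t)^2\ge\frac56(t^2+\frac12)$.

For $t\le1$, split the integral at $X=t^2$. With $s=t^2$ and $t^3\le(s+s^2)/2$, we obtain
$$\varphi(t)\ge\frac23+\frac{t^2}2-\frac{t^3}{192}-\frac{t^4}{32}\ge\frac23+0.497s-0.034s^2 .$$
Hence $\varphi(t)^2-0.815(s+\frac12)\ge0.0369-0.1524s+0.1678s^2$. The discriminant is negative, which proves the claim.

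The expected amplitude thus varies on the unit sphere by a factor of at most $0.815^{-1/2}<1.108$. By the uniform law of large numbers, a sufficiently large rescaled sample of rows has distortion at most $1.11$. ∎

### B. Proof of Lemma III.1

Since $Z\succeq0$, the matrix $H=Z-xx^H$ has at most one negative eigenvalue. Write $H=P-uu^H$ with $P\succeq0$ and $Pu=0$, and put $r=\|u\|$. Then
$$\mathrm{tr}\,P\le r^2+\nu,\qquad\|H\|_*\le2r^2+\nu,\qquad\|\mathcal A(H)\|_{p/2}\le3\nu .$$

*(a)* By Green's formula, $\psi'(X)$ is $p^2/4$ times the mean of $|1+w|^{p-2}$ over the disc $|w|\le\sqrt X$. The integrand is subharmonic, so the mean is nondecreasing in $X$. Thus $\psi$ is convex.

Write $P=\sum_jv_jv_j^H$ with orthogonal $v_j$. Let $v=\sum_j\omega_jv_j$, where the $\omega_j$ are independent copies of $\omega$. Each $a_m^Hv$ is rotation invariant with second moment $\mathcal A(P)_m$. Jensen's inequality gives
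$$\mathbb E\|A(u+v)\|_p^p\ge\big\|\Theta\big(|Au|,\sqrt{\mathcal A(P)}\big)\big\|_p^p .$$
Also $\|u+v\|^2\le2r^2+\nu$ and $\sqrt{\mathcal A(P)}\ge|Au|-\sqrt{|\mathcal A(H)|}$. Therefore
$$\kappa\sqrt{2r^2+\nu}\ge\mu^{1/p}\|Au\|_p-\sqrt{3\nu}\ge\sqrt2\,\kappa_pr-\sqrt{3\nu}.$$
It follows that $\sqrt2\,\gamma r\le(1+\sqrt3)\sqrt\nu$, and so $2r^2+\nu\le9\nu/\gamma^2$.

*(b)* Assume $r>0$, and let $\hat u=u/r$. Applying Condition I.1 to each eigenvector of $H$ gives
$$\hat u^H\mathcal A^H\mathcal A(H)\hat u\le-r^2+\mathrm{tr}\,H+\delta\|H\|_*\le-(1-2\delta)r^2+\tfrac32\nu .$$
The left side is $\langle\mathcal A(H),\mathcal A(\hat u\hat u^H)\rangle\ge-3\nu\sqrt{5/2}$. Hence $(1-2\delta)r^2\le6.25\nu$, which gives the bound. ∎

### C. Proof of Lemma III.2

Rotate $x$ so that $x^Hz\ge0$, and assume $d=\|z-x\|>0$. Put
$$R_0=\|(|Az|-|Ax|)_+\|_p,\qquad\Delta=\|z\|-\|x\| .$$
Let $u=x-Tz$ and $v=z-Tx$. The inner product $u^Hv$ is real, nonnegative at $T=0$, and equal to $-d^2$ at $T=1$. Choose $T\in[0,1)$ at which it vanishes. Entrywise,
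$$|Av|^2-|Au|^2=(1-T^2)(|Az|^2-|Ax|^2),\qquad|Av|+|Au|\ge(1-T)(|Az|+|Ax|).$$
Consequently $|Av|\le|Au|+(1+T)(|Az|-|Ax|)_+$.

By orthogonality, $D=\sqrt{\|u\|^2+\|v\|^2}$ equals both $(1+T)d$ and $(1-T)\|z+x\|$. Inequality (2) gives
$$D\le q\sqrt2\,\|u\|+(1+T)R_0 .$$
Since $\|v\|^2-\|u\|^2=(1-T^2)(\|z\|^2-\|x\|^2)$, we have
$$2\|u\|^2=D^2\Big(1-\frac{\lambda\Delta}{d}\Big),\qquad\lambda=\frac{\|z\|+\|x\|}{\|z+x\|}\in[1,\sqrt2].$$
Using $\sqrt{1-s}\le1-s/2$, we conclude that $R_0\ge\gamma d+q\lambda\Delta/2$.

If $\Delta\ge0$, then $2R_0-\Delta\ge2\gamma d-\gamma\Delta\ge\gamma d$. If $\Delta<0$, then $2R_0-\Delta\ge R_0-\Delta\ge\gamma d$. ∎

### D. Proof of Lemma III.3

Put $\alpha=p/2$ and $\theta=1-\alpha\in(0,\frac12]$.

*1) A piecewise linear bound on $\psi$.* Parseval's identity for $(1+\sqrt X\omega)^\alpha$ and the symmetry of $\Theta$ give
$$\psi(X)=\sum_{k\ge0}\binom\alpha k^2X^k\quad(0\le X\le1),\qquad\psi(X)=X^\alpha\psi(1/X).\tag{10}$$
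For $k\ge2$, the numbers $|\binom\alpha k|$ decrease from $\alpha\theta/2$ and sum to $\theta$. Since $\mu=\psi(1)$,
$$1+\alpha^2+\alpha^2\theta^2/4\le\mu\le1+\alpha^2+\alpha\theta^2/2 .$$
Define $\xi=(2-(2-\alpha)\mu)/(\alpha\mu)$. We have $(2-\alpha)(1+\alpha^2)=2-\alpha\theta^2$ and $\alpha(2-\alpha)\ge3/4$. Also $\mu\ge(\mathbb E|1+\omega|)^p\ge4/\pi$. Hence
$$0\le\xi\le\frac{13}{16}\cdot\frac\pi4\,\theta^2\le0.64\,\theta^2 .$$
We claim that for all $X\ge0$,
$$\psi(X)-\mu\le\frac{\alpha\mu}2\big[(X-1)+\xi|X-1|\big].\tag{11}$$

On $[0,1]$, the function $\psi$ is convex and lies below its chord. The chord has slope $\mu-1=\frac{\alpha\mu}2(1-\xi)$, which gives (11) there.

On $[1,\infty)$, the chord bound and (10) give $\psi(X)\le X^\alpha+(\mu-1)X^{\alpha-1}$. The right side has second derivative $\theta X^{\alpha-3}[(\mu-1)(2-\alpha)-\alpha X]$, which is nonpositive because $\xi\ge0$. It therefore lies below its tangent at $1$. That tangent has slope $1-\theta\mu=\frac{\alpha\mu}2(1+\xi)$, which proves (11).

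*2) A matching bound on $Y^\alpha$.* We claim that for all $Y\ge0$,
$$Y^\alpha+\alpha\big[(1-Y)+\xi|1-Y|\big]\le K:=\frac{\mu}{2^\alpha\Gamma(1+\alpha)}.\tag{12}$$
For $l=1\pm\xi$, the weighted AM–GM inequality gives $Y^\alpha+\alpha l(1-Y)\le\alpha l+\theta l^{-\alpha/\theta}$. In the binomial expansion of the right side, the terms linear in $\xi$ cancel. It is thus at most
$$1+\theta\sum_{k\ge2}\frac{0.64^k}{k!}\prod_{j=0}^{k-1}\theta(1-\theta+j\theta).$$
Each factor of the product increases on $(0,\frac12]$ and equals $(j+1)/4$ at $\theta=\frac12$. So the left side of (12) is at most
$$1+\theta\sum_{k\ge2}0.16^k<1+0.0305\,\theta .$$

By the duplication formula, $K=2^\alpha\Gamma(\alpha+\frac12)/(\sqrt\pi\,\Gamma(\alpha+1)^2)$. Put $w=\alpha+1\ge3/2$. The midpoint and trapezoid bounds for convex functions give
$$\frac{d^2\log K}{d\alpha^2}=\sum_{k\ge0}\frac1{(w-\frac12+k)^2}-\sum_{k\ge0}\frac2{(w+k)^2}\le\frac1{(w-\frac12)^2}+\frac1w-\frac2w-\frac1{w^2}.$$
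This is at most $(\frac94-\frac52)/w^2<0$, so $\log K$ is concave on $[\frac12,1]$. It vanishes at $\alpha=1$ and equals $\frac12\log(32/\pi^3)$ at $\alpha=\frac12$. Therefore
$$K\ge1+\theta\log(32/\pi^3)>1+0.0315\,\theta ,$$
which proves (12).

*3) Conclusion.* We may assume $\mathsf u\ne0$, and we may enlarge $\mathsf s$ so that $\mathsf v^2+\mathsf s^2=\mathsf u^2$. Choose an index $m$ with probability $\mathsf u_m^p/\|\mathsf u\|_p^p$, and put $Y=\mathsf s_m^2/((1-t^2)\mathsf u_m^2)$. The lemma asserts that $\mathbb EY^\alpha\le K$. This is clear for $t=0$, because then $Y\le1$.

For $t>0$, put $X=\mathsf v_m^2/(t^2\mathsf u_m^2)$. The hypothesis says that $\mathbb E\psi(X)>\mu$, so the bracket in (11) has positive mean. Since $t^2(X-1)=(1-t^2)(1-Y)$, so does the bracket in (12). Taking expectations in (12) finishes the proof. ∎

### E. Proof of Lemma III.4

Write $Z=zz^H+\Sigma$ with $0\preceq\Sigma\preceq\eta I$, and $xx^H-zz^H=uu^H-vv^H$ with $u\perp v$. Set
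$$r=\|u\|,\quad\mathsf u=|Au|+e,\quad\mathsf v=|Av|,\quad\mathsf s=\sqrt{\mathcal A(\Sigma)},\quad U=\|\mathsf u\|_p/\kappa_p .$$
The bound on $\mathcal A(Z)$ gives $\mathsf v^2+\mathsf s^2\le\mathsf u^2$. Condition I.3 and (2) give
$$U\le qr+2\sqrt\eta,\qquad r^2+\|v\|^2\le2U^2 .\tag{13}$$

We claim that $r\le U+\sqrt\eta$. We may assume $r>U$. With $t=\|v\|/r$, (13) yields
$$1-t^2\ge2(r^2-U^2)/r^2>0 .\tag{14}$$
If $t>0$, then (2) applied to $tu$ and $v$ gives
$$\|\Theta(t\mathsf u,\mathsf v)\|_p\ge\sqrt2\,tr>\sqrt2\,tU=t\mu^{1/p}\|\mathsf u\|_p .$$
So Lemma III.3 applies for every value of $t$. For a circular complex Gaussian vector $g$ with covariance $\Sigma$, it gives
$$\mathbb E\|g\|\le(\mathbb E\|Ag\|_p^p)^{1/p}=\Gamma(1+p/2)^{1/p}\|\mathsf s\|_p\le\sqrt{1-t^2}\,U .$$

On the other hand, put $T=\mathrm{tr}\,\Sigma$. Then $\mathbb E\|g\|^2=T$ and $\mathbb E\|g\|^4=T^2+\|\Sigma\|_F^2\le T^2+\eta T$. Hölder's inequality gives
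$$(\mathbb E\|g\|)^2\ge\frac{T^2}{T+\eta}\ge T-\eta\ge\|x\|^2-\|z\|^2-2\eta=(1-t^2)r^2-2\eta .$$
Thus $(1-t^2)(r^2-U^2)\le2\eta$. By (14), $r-U\le(r^2-U^2)/r\le\sqrt\eta$, as claimed.

The claim and (13) give $U\le3\sqrt\eta/\gamma$. Hence $\|zz^H-xx^H\|_*=r^2+\|v\|^2\le18\eta/\gamma^2$. ∎

### F. Proof of Theorem III.1

From (5) and $\kappa<\kappa_1$ we get $0.8\le\|x\|\le1$. The function $R$ is convex and $\kappa$-Lipschitz, and $R(x)=0$. By Lemma III.2,
$$\gamma\,\mathrm{dist}(z,x)-2\nu\le F(z)-F(x)\le4\,\mathrm{dist}(z,x).\tag{15}$$

*1) Initialization.* Call a node *good* if $\|x\|^2-\eta<\ell\le\|x\|^2$ and every vector $w$ used to define it has $|w^Hx|^2\le\eta/4$. One of the roots is good, and every good node contains $xx^H$.

Since $\|a_m\|\le\kappa$, a good node also contains the Frobenius ball of radius $\rho=\eta^2/(10M^2)$ around $xx^H+\rho I$. The ellipsoid method [23] therefore completes step 1 at good nodes within a fixed polynomial time. We impose this time limit at all nodes.

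Suppose that the matrix $Z$ computed at a good node has $\lambda_2(Z)>\eta$. The span of its two leading eigenvectors contains a unit vector orthogonal to $x$. The nearest net point $w$ defines a good child, with computed matrix $Z'$. We have $w^HZw>\eta$ and $w^HZ'w\le\eta/2$, so $\|Z-Z'\|_F>\eta/2$.

Let $J$ and $J'$ be the minima of $\|\cdot\|_F^2$ at the node and the child. The midpoint of $Z$ and $Z'$ belongs to the node, so the parallelogram law gives
$$J\le\frac{J+J'}2+\frac{\eta^2}{32}-\frac{\eta^2}{16}.$$
That is, $J'\ge J+\eta^2/16$. At good nodes these minima are at most $\|x\|^4\le1$. Hence some good node of depth at most $16/\eta^2$ has $\lambda_2(Z)\le\eta$.

Apply Lemma III.4 at that node with $e=\sqrt{\bar b^2-|Ax|^2}$. This is allowed because
$$\|e\|_p^2\le\|\bar b-|Ax|\|_p\,\|\bar b+|Ax|\|_p\le4\eta .$$
By (3), the node's candidate is within $22.5\eta/\gamma^2$ of $x$. By (15) and the choice of $z_0$,
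$$\mathrm{dist}(z_0,x)\le91\eta/\gamma^3<\rho_0 .$$

*2) Refinement.* Suppose $d=\mathrm{dist}(z_k,x)\le\rho_k$ and $\nu\le\gamma\rho_k/16$. Then $z_k\ne0$. Rotate $x$ so that $x^Hz_k\ge0$, and put $\hat z=z_k/\|z_k\|$. We have
$$\|x\|-x^H\hat z\le\frac{\|x\|^2-(x^H\hat z)^2}{\|x\|}\le\frac{d^2}{\|x\|}\le\frac{\gamma d}2 .$$
Convexity of $R$ and (15) now give
$$\mathrm{Re}\,(2g_k-\hat z)^H(z_k-x)\ge F(z_k)-F(x)-\frac{\gamma d}2\ge\frac{\gamma d}2-2\nu .$$
Since $\|2g_k-\hat z\|\le2\kappa+1<4$,
$$\mathrm{dist}(z_{k+1},x)^2\le d^2-\frac{\gamma^2\rho_kd}{32}+\frac{\gamma\rho_k\nu}8+\frac{\gamma^2\rho_k^2}{64}.$$
On $[0,\rho_k]$ the right side is largest at $d=\rho_k$. There it is at most $\rho_k^2(1-\gamma^2/128)=\rho_{k+1}^2$. Induction proves the error bound, and the count of programs follows from the depth and branching of the trees.

The depth, the bound on $z_0$ and the bound on $\|2g_k-\hat z\|$ each leave a constant factor of slack. So norms, eigendecompositions and iterates may be rounded, and polynomially many bits suffice. ∎

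### G. Proof of Lemma IV.2

We write $O^*(\cdot)$ for bounds that hide a polynomial in $n$, independent of the hypergraph and of $\beta,\epsilon\in(0,1]$. The range of $b$ is clear from (9), and
$$b_m^2=g_{m0}^2+\epsilon^2h_m^TWh_m+O^*(\epsilon^4).$$

*1) A colouring gives a small residual.* Let $s$ be proper, and put $V=ss^T-W\in\mathcal K$. For $x=(1,\ i\epsilon s,\ i\epsilon^2\beta^{-1}V)$,
$$(Ax)_m=g_{m0}-\frac{\epsilon^2h_m^TVh_m}{2g_{m0}}+i\big(\epsilon h_m^Ts+O^*(\epsilon^2/\beta)\big),$$
where the error term is real. Hence $|(Ax)_m|^2=b_m^2+O^*(\epsilon^3/\beta^2)$.

*2) A small residual gives a colouring.* Suppose $\||Az|^2-b^2\|_\infty\le\Delta\le1$. For $\beta$ a small enough inverse polynomial, $G^TG=MI$ implies $\|Az\|_\infty\ge\|z\|/2$. So $\|z\|=O^*(1)$.

Rotate $z$ and write $z=r+it$ with $r,t$ real, $t_0=0$ and $r_0\ge0$. Let $e_0=(1,0,0)$ and $\rho=\|r-e_0\|$. Then
$$|Az|^2=(Gr-\beta Bt)^2+(Gt+\beta Br)^2,$$
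where $(Gr)_m=g_{m0}+O^*(\rho)$, $(Br)_m=O^*(\rho)$ and $(Bt)_m=O^*(\|t''\|)$. Expanding the squares,
$$|(Az)_m|^2=g_m^T(rr^T+tt^T)g_m-\beta h_m^T\Pi(t'')h_m+O^*\big(\beta(\rho+\|t''\|^2)\big).$$
Define the real symmetric $N\times N$ matrix
$$E=rr^T+tt^T-\mathrm{blockdiag}\big(1,\ \beta\Pi(t'')+\epsilon^2W,\ 0\big).$$
By (8), $\frac1M\sum_m(g_m^TEg_m)^2\ge\|E\|_F^2$. Comparing the expansions of $|Az|^2$ and $b^2$ therefore gives
$$\|E\|_F=O^*\big(\Delta+\epsilon^4+\beta(\rho+\|t''\|^2)\big).\tag{16}$$

The first column of $E$ is $r_0r-e_0$, so $|r_0-1|\le|r_0^2-1|\le\|E\|_F$. From $r-e_0=(1-r_0)r+(r_0r-e_0)$ we get $\rho=O^*(\|E\|_F)$. The last diagonal block of $E$ gives $\|t''\|^2\le\|E\|_F$. For $\beta$ a small enough inverse polynomial, the last term of (16) is thus absorbed into the left side, and
$$\|E\|_F=O^*(\Delta+\epsilon^4).$$

Now consider the middle block of $E$, and note that $\|r'\|^2\le\rho^2=O^*(\|E\|_F)$. For $\tilde s=t'/\epsilon$, the matrix $\tilde s\tilde s^T-W$ lies within Frobenius distance $O^*(\Delta/\epsilon^2+\epsilon^2)$ of $\mathcal K$. If this distance is less than $1/3$, every triple has
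$$\tilde s_j\tilde s_k+\tilde s_k\tilde s_l+\tilde s_j\tilde s_l<0 .$$
The signs of $\tilde s$, with zero counted as positive, then form a proper colouring.

Fixing $\beta$ first and then taking $Q$ large proves both bounds. ∎

### H. Proof of Theorem IV.1

*1) Polynomial time.* Consider the setting of Lemma III.1 with $\nu>0$. We minimize the trace over
$$\{Z\succeq0:\ \|y-\mathcal A(Z)\|_{p/2}\le2\nu,\ \mathrm{tr}\,Z\le\|y\|_{p/2}+2\nu\}.$$
This set contains $xx^H$, and it contains a ball of radius $\rho=\Omega(\nu/N)$ around $xx^H+\rho I$. So a matrix satisfying (4) can be found in polynomial time [23]. Its leading component $zz^H$ is a best rank-1 approximation in nuclear norm, and hence
$$\|zz^H-xx^H\|_*=O(\nu).\tag{17}$$

For parts 1 and 2, rescale $A$ and $y$ to the normalization of Lemma III.1, and take $\nu$ proportional to $\sqrt\tau$. Note that $(2+\delta)/(2-\delta)<3/2$ exactly when $\delta<2/5$. In this normalization $\|\mathcal A(H)\|=O(\|H\|_*)$ for Hermitian $H$, so (17) gives $f(z)=O(\tau)$.

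For part 3, let $C_0$ be a large constant depending on $p$ and $\kappa$. If $\|b\|_p\le C_0M\sigma$, output $z=0$. Otherwise proceed as follows.

- If $p>2$, use $y=b^2$ and $\nu=3M\sigma\|b\|_p$. Since $\|x\|\ge\|b\|_p/(2\kappa)$, (3) and (17) give $\mathrm{dist}(z,x)=O(M\sigma)$.
- If $p<2$, apply Theorem III.1, after scaling, to the envelope $b+\sigma$ with error bound $2M\sigma$. After polynomially many steps, again $\mathrm{dist}(z,x)=O(M\sigma)$.

In both cases $\||Az|-b\|_\infty\le\sigma+\kappa\,\mathrm{dist}(z,x)=O(M\sigma)$.

*2) Hardness.* By (7), a multiple of $G$ satisfies Condition I.3 with constant $\kappa_p+\zeta$. By (8), for unit $z$,
$$\tfrac1M\|Gz\|_4^4=2+|z^Tz|^2+\chi\|z\|_4^4 .$$
So $(4/5)^{1/4}G$ satisfies Condition I.2 with constant $2/5+\zeta$. For $(3/4)^{1/4}G$, the matrix in Condition I.1 is
$$\tfrac34\bar zz^T-\tfrac14zz^H-\tfrac14I+\tfrac34\chi\,\mathrm{diag}(zz^H),$$
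whose norm is at most $1/2+\zeta$.

Replacing $G$ by $G+i\beta B$ changes these three constants by $O^*(\beta)$. Choose $\zeta$ small, then $\beta$ a small inverse polynomial, and round the scale factor to a rational number. The resulting matrix satisfies the prescribed condition above the threshold. Multiplying $b$ by the same factor leaves ratios of residuals unchanged, so we may compute with (9).

The entries of $b$ lie in $[1/(2L),2L]$. Hence amplitude and intensity residuals are comparable within constant factors whenever one of them is at most $1$. With $y=b^2$, the value $2f(z)$ is within a factor $M$ of $\||Az|^2-b^2\|_\infty^2$.

By Lemma IV.2, a small enough inverse-polynomial $\epsilon$ separates colourable from non-colourable instances by a factor greater than $M^c$, for either task. Set $\tau$ or $\sigma$ to the bound for the colourable case. A polynomial-time fitting algorithm would then decide colourability: run it for its allotted time and check the residual of its output. ∎

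## VI. Conclusion

The constant $0.184$ of [1] can be raised to any value below $1/2$ for the concentration bound, and below $2/5$ for the rank-1 PSD isometry, if WF is replaced by trace minimization. Unless P = NP, no polynomial-time method can fit noisy data within a polynomial factor beyond these values. The same transition occurs at $\kappa_p$ for the $\ell_p$ isometries. For $p<2$ this gives a deterministic theory with $O(N)$ measurements and the best possible constant.

We have not settled the complexity exactly at the thresholds, or just above them for noiseless data. It also remains open whether the initialization for $p<2$ can run in time polynomial in $1/\gamma$.

## References

[1] B. Yonel and B. Yazici, "A deterministic theory for exact non-convex phase retrieval," arXiv:2001.02855, 2020.

[2] E. J. Candès, X. Li, and M. Soltanolkotabi, "Phase retrieval via Wirtinger flow: Theory and algorithms," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

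[3] E. J. Candès, T. Strohmer, and V. Voroninski, "PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming," *Commun. Pure Appl. Math.*, vol. 66, 2013.

[4] T. Figiel, J. Lindenstrauss, and V. D. Milman, "The dimension of almost spherical sections of convex bodies," *Acta Math.*, vol. 139, 1977.

[5] G. Bennett, L. E. Dor, V. Goodman, W. B. Johnson, and C. M. Newman, "On uncomplemented subspaces of $L_p$, $1<p<2$," *Israel J. Math.*, vol. 26, 1977.

[6] A. D. McRae, "Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization," arXiv:2505.02636, 2025.

[7] J. C. Duchi and F. Ruan, "Solving (most) of a set of quadratic equalities: Composite optimization for robust phase retrieval," arXiv:1705.02356, 2017.

[8] R. Y. Zhang, S. Sojoudi, and J. Lavaei, "Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery," arXiv:1901.01631, 2019.

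[9] D. Freeman, T. Oikhberg, B. Pineau, and M. A. Taylor, "Stable phase retrieval in function spaces," arXiv:2210.05114, 2022.

[10] T. Feuillen, M. E. Davies, L. Vandendorpe, and L. Jacques, "$(\ell_1,\ell_2)$-RIP and projected back-projection reconstruction for phase-only measurements," arXiv:1912.02880, 2019.

[11] H. Sahinoglou and S. D. Cabrera, "On phase retrieval of finite-length sequences using the initial time sample," *IEEE Trans. Circuits Syst.*, vol. 38, 1991.

[12] M. Fickus, D. G. Mixon, A. A. Nelson, and Y. Wang, "Phase retrieval from very few measurements," *Linear Algebra Appl.*, vol. 449, 2014.

[13] M. R. Przybyłek and P. Siedlecki, "Information-based complexity vs computational complexity in phaseless polynomial interpolation," arXiv:2603.21008, 2026.

[14] T. Goldstein and C. Studer, "PhaseMax: Convex phase retrieval via basis pursuit," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

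[15] S. Bahmani and J. Romberg, "A flexible convex relaxation for phase retrieval," *Electron. J. Stat.*, vol. 11, 2017.

[16] O. Dhifallah, C. Thrampoulidis, and Y. M. Lu, "Phase retrieval via linear programming: Fundamental limits and algorithmic improvements," in *Proc. Allerton Conf.*, 2017.

[17] D. Davis, D. Drusvyatskiy, K. J. MacPhee, and C. Paquette, "Subgradient methods for sharp weakly convex functions," *J. Optim. Theory Appl.*, vol. 179, 2018.

[18] A. Baernstein II and R. C. Culverhouse, "Majorization of sequences, sharp vector Khinchin inequalities, and bisubharmonic functions," *Studia Math.*, vol. 152, 2002.

[19] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, 1998.

[20] B. Barak, P. K. Kothari, and D. Steurer, "Quantum entanglement, sum of squares, and the log rank conjecture," in *Proc. STOC*, 2017.

[21] P. Indyk, "Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$," in *Proc. STOC*, 2007.

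[22] L. Lovász, "Coverings and colorings of hypergraphs," in *Proc. 4th Southeastern Conf. Combinatorics, Graph Theory, and Computing*, 1973.

[23] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

## Appendix: Proof of Lemma IV.1

Let $L\ge5$ be odd. Take the smallest field of characteristic two with at least $\max(N,2^{L^2})$ elements, and fix $N$ distinct points in it. Index the rows of $G$ by the polynomials of degree less than $L$, so that $M=O_L(N^L)$. To obtain entry $j$ of a row, evaluate its polynomial at the $j$th point, read the first $L^2$ bits of the value as signs, and divide their sum by $L$.

Each entry is an odd multiple of $1/L$ with modulus at most $L$. The entries of a uniformly random row $g$ are $L$-wise independent and symmetric, with variance $1$ and fourth moment $3-2/L^2$. This gives $G^TG=MI$, and it gives (8) with $\chi=-2/L^2$.

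Let $w$ be a real unit vector. For $3\le j\le L$, the $j$th cumulant of $g^Tw$ is that of a random sign multiplied by $L^{2-j}\sum_kw_k^j$. So each moment of $g^Tw$ tends to the standard Gaussian moment as $L\to\infty$, uniformly in $N$ and $w$. By the method of moments and uniform integrability, $\mathbb E|g^Tw|^p$ tends to the Gaussian value $c_p$ with the same uniformity.

Now let $z=r+it$ be a complex unit vector. Rotate its phase so that $r\perp t$, and put $s=\|r\|^2$. For a uniform angle $\phi$, we have $|g^Tz|^p\,\mathbb E|\cos\phi|^p=\mathbb E_\phi|g^T\mathrm{Re}(e^{i\phi}z)|^p$. Hence, uniformly as $L\to\infty$,
$$\frac1M\|Gz\|_p^p=(1+o(1))\,c_p\,\frac{\mathbb E\big(s\cos^2\phi+(1-s)\sin^2\phi\big)^{p/2}}{\mathbb E|\cos\phi|^p}.$$
The numerator is symmetric about $s=1/2$, and it is convex or concave in $s$. It therefore lies between its values $2^{-p}\mu$ at $s=0$ and $2^{-p/2}$ at $s=1/2$. By (1), the larger of these is $\kappa_p^p$ times the smaller. This proves (7) for $L$ sufficiently large in terms of $p$ and $\zeta$. ∎
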